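# Online Non-convex Learning with Optimal Dependence on the Functional Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with non-convex Lipschitz losses and an offline optimization oracle in a changing environment. Xu and Zhang [2024] obtained $O(\sqrt{|I|\log T})$ regret on every interval $I$ together with $\tilde O(T^{2/3}(V_T+1)^{1/3})$ dynamic regret, where $V_T$ is the functional variation. We improve both guarantees with one algorithm. First, we introduce a multiscale perturbation under which an optimistic perturbed leader has $O(1+\sqrt{V_T})$ static regret, whatever the horizon. Next, we build FTPL-V, which needs no knowledge of the variation. On every interval, and against every comparator sequence of path-length $P_I$, its regret is
$$O\Big(\lambda+\min\big\{V_I,\ \sqrt{\lambda V_I}+(\lambda|I|V_IP_I)^{1/3}\big\}\Big),\qquad \lambda=\Theta(\log(2+V_T)).$$
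It makes $O(\lambda)$ oracle calls per round, and it keeps the $O(\sqrt{|I|\log T})$ bound even if the oracle has constant error. Moreover, once the dimension is at least logarithmic in the query budget, we prove a matching lower bound over the whole horizon for a broad class of oracle-based learners. It is tight up to a universal constant in all parameters. Finally, we show that linear perturbations cannot efficiently attain these rates, and that the remaining polynomial dependence on the horizon is a computational cost.

## 1 Introduction

In each round $t=1,\dots,T$ of online learning, a learner commits to a decision $x_t\in\mathcal K$, then sees a loss function $f_t$ and pays $f_t(x_t)$. For an interval $I\subseteq[T]$ and comparators $u_t\in\mathcal K$, its expected regret is
$$R_I(u)=\sum_{t\in I}\big(\mathbb E f_t(x_t)-f_t(u_t)\big).$$
Static regret takes $I=[T]$ and a constant comparator. **Strongly adaptive regret** [Daniely et al., 2015] takes a constant comparator on an arbitrary interval. **Dynamic regret** [Zinkevich, 2003] lets the comparator move, the worst case being $u_t\in\arg\min f_t$. Changes in the losses and in the comparator are measured by the functional variation [Besbes et al., 2015] and the path-length,
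$$V_I=\sum_{t-1,t\in I}\|f_t-f_{t-1}\|_\infty,\qquad P_I=\sum_{t-1,t\in I}\|u_t-u_{t-1}\|_1 .$$
We use the subscript $T$ when $I=[T]$.

For non-convex losses, Xu and Zhang [2024] combined copies of follow the perturbed leader (FTPL) into an algorithm, FTPL-A, with the guarantees in Table 1. They left bounds in terms of the path-length open. Another known benchmark is the greedy rule, which minimizes $f_{t-1}$ and has $O(1+V_I)$ regret against any comparators [Jadbabaie et al., 2015, Campolongo and Orabona, 2021]. Against a fixed comparator, the better of the two gives about $\min\{V_I,\sqrt{|I|}\}$. We show that the right rate is $\sqrt{V_I}$, and we determine how it grows when the comparator moves.

**Table 1:** Regret on an interval $I$ for non-convex losses and an exact oracle, with $\lambda=\Theta(\log(2+V_T))$. Dimension, diameter and Lipschitz constant are suppressed.

| Method | Fixed comparator | Moving comparator |
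|---|---|---|
| FTPL-A [Xu and Zhang, 2024] | $O(\sqrt{\lvert I\rvert\log T})$ | $\tilde O(T^{2/3}(V_T+1)^{1/3})$ for $I=[T]$ |
| Greedy | $O(1+V_I)$ | $O(1+V_I)$ |
| FTPL-V (Theorem 2) | $O(\lambda+\sqrt{\lambda V_I})$ | $O(\lambda+\min\{V_I,\sqrt{\lambda V_I}+(\lambda\lvert I\rvert V_IP_I)^{1/3}\})$ |
| Lower bound for $I=[T]$ (Theorem 4) | $\Omega(\sqrt{V_T})$ | $\Omega(\min\{V_T,\sqrt{V_T}+(TV_TP_T)^{1/3}\})$ |

The earlier dynamic rate is what $(TV_TP_T)^{1/3}$ becomes when $P_T$ is replaced by its largest possible order, $T$. For example, if $V_T=T^{3/4}$ and $P_T=O(1)$, our bound is $\tilde O(T^{7/12})$, whereas the first two rows give $\tilde O(T^{11/12})$ and $O(T^{3/4})$. Our contributions are as follows.

- We prove an isolation lemma for a multiscale perturbation. It yields $O(1+\sqrt{V_T})$ static regret with one oracle call per round (Theorem 1).
- We propose FTPL-V and bound its adaptive and dynamic regret simultaneously (Theorem 2, the main result). A variant adapts to the squared variation (Theorem 3).
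- We match Theorem 2 with an oracle lower bound (Theorem 4). We also determine the rate without computational limits, up to a logarithm (Theorem 5), and show that linear perturbations are insufficient (Theorem 6).

## 2 Related Work

**Online Convex Optimization** The minimax path-length rate is $\sqrt{T(1+P_T)}$ [Zhang et al., 2018]. The rate $T^{2/3}V_T^{1/3}$ of Besbes et al. [2015] is optimal for noisy feedback, which is a different model. With full information, Campolongo and Orabona [2021] obtain $\tilde O(\min\{V_T,\sqrt{T(1+P_T)}\})$ by combining the greedy rule with a strongly adaptive learner. Their analysis of the greedy rule does not use convexity, so an $O(1+V_T)$ bound alone is not new.

For smooth convex losses, Xie et al. [2026] bound interval regret by the gradient variation. They use the optimistic meta-algorithm of Wei et al. [2016] and data-dependent covering intervals in the manner of Zhang et al. [2019]. We borrow both tools.

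**Online Non-convex Learning** Agarwal et al. [2019] extended FTPL [Kalai and Vempala, 2005] to non-convex losses, and Suggala and Netrapalli [2020] proved $O(\sqrt T)$ regret. Charikar et al. [2026] made the method adaptive to curvature. The optimistic FTPL of Suggala and Netrapalli depends on the *Lipschitz constants* of $f_t-f_{t-1}$. The variation does not control these: a tiny shift of $z$ changes the values of $|x-z|$ very little, but it changes the slope by 2 somewhere.

A $\sqrt{V_I}$ rate, up to factors of $\log T$, follows by running the expert algorithm of Chen et al. [2021] on a grid, but this takes time exponential in the dimension. Terenin and Negrea [2025] use a Gaussian process perturbation to get static regret $\tilde O(b\sqrt{dT})$ for Lipschitz losses bounded by $b$. Our perturbation is a random combination of a few features, as in Dudík et al. [2017]. Its analysis is a continuous analogue of the isolation lemma [Mulmuley et al., 1987, Beier and Vöcking, 2006]. The idea of hiding a good decision from an optimization oracle, used in our lower bounds, goes back to Hazan and Koren [2016].

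## 3 Preliminaries

We work under the assumptions of Xu and Zhang [2024]. The losses are fixed before play, and $T\ge2$.

**Assumption 1.** $\mathcal K\subset\mathbb R^d$ is compact, possibly non-convex, with $\ell_\infty$-diameter at most $D$.

**Assumption 2.** Every $f_t$ is $L$-Lipschitz in the $\ell_1$-norm.

Write $\operatorname{osc}g=\max_{\mathcal K}g-\min_{\mathcal K}g$ and $B=dDL$, so that $\operatorname{osc}f_t\le B$.

**Definition 1.** Given a Lipschitz function $G$, an **$\alpha$-approximate oracle** returns a point $\mathcal O(G)\in\mathcal K$ whose value is at most $\min G+\alpha$.

This is the oracle of Xu and Zhang [2024, Definition 1] with its linear term set to zero. We take it to be deterministic, with a known $\alpha\in[0,B]$. The learner can also evaluate past losses.

Let $f_0=0$, $h_t=f_t-f_{t-1}$ and $\delta_t=\operatorname{osc}h_t\le2B$. Define
$$U_I=\sum_{t\in I}(\delta_t+\alpha),\qquad Q_I=\sum_{t\in I}\delta_t^2 .$$
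Then
$$U_I\le\min\{2B+2V_I+\alpha|I|,\ 3B|I|\},\qquad U_T\le B+2V_T+\alpha T,\qquad Q_I\le2BU_I.\tag{1}$$
From now on, $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

## 4 Online Non-convex Learning with Static Regret

A linear perturbation stabilizes the leader against changes of small slope. We need stability against changes of small height, so we perturb at every scale. Let $m=\lceil\log_2T\rceil$. For amplitudes $a_0,\dots,a_{m-1}>0$, define
$$Z(x)=\sum_{j=1}^d\sum_{k=0}^{m-1}a_k\Big(\sigma_{jk}\cos\frac{2^k\pi x_j}{D}+\sigma'_{jk}\sin\frac{2^k\pi x_j}{D}\Big),\tag{2}$$
where all $\sigma_{jk},\sigma'_{jk}$ are independent and uniform on $[-1,1]$.

> **Algorithm 1: FTPL-M (multiscale perturbation)**
> 1. **Input:** starting round $s$ and amplitudes $(a_k)$.
> 2. Draw $Z$ by (2).
> 3. In each round $t\ge s$, predict $x_t=\mathcal O\big(\sum_{r=s}^{t-1}f_r+f_{t-1}-Z\big)$.

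**Theorem 1.** *Under Assumptions 1 and 2, let $a_k=A2^{-k/2}$ with $A>0$. For every interval $J\subseteq[T]$ starting at $s$ and every fixed $u\in\mathcal K$, Algorithm 1 satisfies*
$$R_J(u)\le10dA+\frac{165BU_J}{A}+3B.$$

**Remark.** The choice $A=\sqrt{BU_J/d}$ gives $O(B+\sqrt{dBU_J})$, with no logarithmic factor. The oracle error acts as additional variation.

## 5 Online Non-convex Learning with Adaptive and Dynamic Regret

### 5.1 FTPL-V

FTPL-V has three components: a clock driven by the variation, a pool of experts, and a meta-algorithm.

**Clock.** After round $t$, two oracle calls give
$$\hat\delta_t=h_t(\mathcal O(-h_t))-h_t(\mathcal O(h_t))+3\alpha\ \in[\delta_t+\alpha,\ \delta_t+3\alpha].\tag{3}$$
The rounds are grouped into consecutive *epochs* $1,2,\dots$. An epoch is completed as soon as the sum of its $\hat\delta_t$ reaches $B$.

**Experts.** Let $\lambda_n=\ln(3n^3)$. At the start of epoch $n$ we create the following experts, each with initial weight $n^{-3}$.

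- One greedy expert proposes $\mathcal O(f_{t-1})$ in all remaining rounds. Its learning rate is $1/(6B)$.
- For each $i\ge0$ such that $2^i$ divides $n$, one copy of FTPL-M runs during epochs $n,\dots,n+2^i-1$. It has $a_k=B\sqrt{2^i/d}\,2^{-k/2}$ and learning rate $\frac1{6B}\min\{1,\sqrt{\lambda_n/2^i}\}$.

**Meta-algorithm.** We use a fixed-rate version of the update of Wei et al. [2016]. Let each active expert $e$ have weight $w_e$, learning rate $\eta_e$ and proposal $x_{t,e}$. For $z\in\mathbb R$, define a distribution on the active experts by
$$p_e(z)\propto\eta_ew_e\exp\big(\eta_e(z-f_{t-1}(x_{t,e}))\big).$$
Choose $z_t$ such that
$$\Big|z_t-\sum_ep_e(z_t)f_{t-1}(x_{t,e})\Big|\le B/t.\tag{4}$$
The expression inside the absolute value is continuous in $z_t$. It is nonpositive at $\min_ef_{t-1}(x_{t,e})$ and nonnegative at $\max_ef_{t-1}(x_{t,e})$, so bisection finds a solution. After seeing $f_t$, set
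$$r_{t,e}=\sum_{e'}p_{e'}(z_t)f_t(x_{t,e'})-f_t(x_{t,e}),\qquad\hat r_{t,e}=z_t-f_{t-1}(x_{t,e}),$$
$$w_e\leftarrow w_e\exp\big(\eta_er_{t,e}-\eta_e^2(r_{t,e}-\hat r_{t,e})^2\big).\tag{5}$$

> **Algorithm 2: FTPL-V (variation-driven).** For $t=1,\dots,T$:
> 1. If an epoch starts, remove the expired experts and create the new ones.
> 2. Collect the proposals $x_{t,e}$ and find $z_t$ satisfying (4).
> 3. Play $x_{t,e}$ with probability $p_e(z_t)$.
> 4. Observe $f_t$, update the weights by (5), and advance the clock by (3).

**Theorem 2.** *Let $\lambda=\ln\big(3(1+3U_T/B)^3\big)$ and $\kappa=d+\lambda$. Under Assumptions 1 and 2, Algorithm 2 makes $O(\lambda)$ oracle calls per round. For every interval $I\subseteq[T]$ and every comparator sequence, it satisfies*
$$R_I(u)=O\Big(B\lambda+\min\Big\{U_I,\ \sqrt{\kappa BU_I}+\big(\kappa BL\,|I|\,U_IP_I\big)^{1/3}\Big\}\Big).$$

**Remark.** By (1), Theorem 2 improves the guarantees of FTPL-A in the following ways.

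1. With an exact oracle, the length $|I|$ in the adaptive regret is replaced by the variation on $I$, and $\log T$ by the logarithm of the total variation.
2. For every $\alpha\le B$, the regret against a fixed comparator is $O(B\sqrt{(d+\log T)|I|})$. (For $|I|<\lambda$, use the trivial bound $B|I|$.) The analysis of FTPL-A needs $\alpha=O(|I|^{-1/2})$ for this rate.
3. The same run has worst-case dynamic regret $O(B+V_T+\alpha T)$, and it adapts to the path-length on every interval.

As in the proof of Xu and Zhang, the expectation is taken separately for each interval. The objectives sent to the oracle do differ from theirs. They are $\pm h_t$, a single loss, or a sum of losses minus the separable function $Z$, which is $O(\sqrt d\,LT)$-Lipschitz. Their oracle definition admits these objectives, and Theorem 6 shows that some nonlinear perturbation is needed.

### 5.2 Squared Variation

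Equal amplitudes and a larger pool of experts give a second-order bound, at the price of extra factors in $d$ and $\log T$.

**Theorem 3.** *Under Assumptions 1 and 2 with $\alpha=0$, a variant of Algorithm 2 makes $O(\log^2T)$ oracle calls per round and satisfies, for every interval $I$ and every fixed $u$,*
$$R_I(u)=O\big(d\sqrt{Q_I}\,\log^{3/2}T+dB\log^2T\big).$$

**Remark.** We have $\delta_t\le dD\operatorname{Lip}(h_t)$, and $\delta_t\le4b$ when the losses are bounded by $b$. Thus Theorem 3 extends the bounds of optimistic FTPL with guess $f_{t-1}$, and of Terenin and Negrea [2025], to all intervals. The cost is the additive term and factors polynomial in $d$ and $\log T$.

## 6 Lower Bounds

We first allow the learner a much richer family of objectives than FTPL-V uses.

**Definition 2.** An **$N$-query pointwise learner** accesses the losses only through at most $N$ queries in total. A query in round $t$ specifies an arbitrary function $\Psi$. The answer is a minimizer $x\in\mathcal K$ of $\Psi(x,f_1(x),\dots,f_{t-1}(x))$, together with $f_1(x),\dots,f_{t-1}(x)$.

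The hard set in the next theorem is finite, and ties are broken by a fixed order. Evaluations, weighted sums, constraints and arbitrary perturbations are all queries of this form. FTPL-A and FTPL-V are pointwise learners with $N=O(T\log T)$.

**Theorem 4.** *Let $N\ge T$, $d\ge450\ln N$, $B\le V\le BT$ and $P\ge0$. There is a set $\mathcal K$ satisfying Assumption 1 with the following property. For every randomized $N$-query pointwise learner, there are losses satisfying Assumption 2 with $V_T\le V$, and comparators with $P_T\le P$, such that*
$$R_T(u)=\Omega\Big(\min\big\{V,\ \sqrt{dBV}+(dBLTVP)^{1/3}\big\}\Big).$$

**Remark.** In this regime, with $\alpha=0$, we have $U_T\le3V$, $\kappa=O(d)$ and $B\lambda=O(\sqrt{BV})$. Theorems 2 and 4 therefore agree up to a universal constant in all of $d,D,L,T,V,P$. For polynomially many queries, a dimension of order $\log T$ suffices.

The next result shows that the factor $T^{1/3}$ is a price of oracle efficiency.

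**Theorem 5.** *Let $d\ge2$, $B\le V\le BT$ and $P\ge0$. Consider learners with unlimited computation that know the budgets $V_T\le V$ and $P_T\le P$. Under Assumptions 1 and 2, some learner achieves*
$$R_T(u)=O\big(\min\{V,\ \sqrt{dV(B+LP)}\,\log T\}\big).$$
*On some $\mathcal K$, every learner has worst-case regret $\Omega(\min\{V,\sqrt{dV(B+LP)}\})$.*

Finally, call a learner **linearly perturbed** if each of its queries either evaluates the past losses at a point or minimizes $\sum_{s<t}w_sf_s(x)-\langle\sigma,x\rangle$. The real weights $w_s$ and the vector $\sigma$ are arbitrary.

**Theorem 6.** *Let $N\ge T$, $d\ge450\ln N$ and $V>0$, and let $\mathcal K$ be a cube of side $D$. For every randomized linearly perturbed learner with at most $N$ queries, there are losses satisfying Assumption 2 with $V_T\le V$, and a tie-breaking rule for the exact oracle, under which the static regret is $\Omega(\min\{V,DL\sqrt T\})$.*

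**Remark.** At $V=DL\sqrt T$, such learners suffer $\Omega(DL\sqrt T)$. FTPL-M achieves $O(dDL\,T^{1/4}+d^{3/2}DL)$ with one call per round.

## 7 Conclusion and Future Work

A multiscale perturbation and a variation-driven clock give one oracle-efficient algorithm whose adaptive and dynamic regret are governed by the functional variation. Over the whole horizon and in high enough dimension, its bound is optimal among pointwise learners. We have not determined whether the logarithms are necessary on short intervals in Theorem 2, or in Theorem 5. Adaptive adversaries and noisy feedback also remain to be studied.

## A Theoretical Analysis

Write $S_\epsilon(G)=\{x\in\mathcal K:G(x)\le\min G+\epsilon\}$, and let $\operatorname{diam}$ denote the $\ell_1$-diameter.

### A.1 Proof of Theorem 1

The key fact is that the expected diameter of the $\epsilon$-minimizers grows only linearly in $\epsilon$.

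**Lemma 1 (Isolation).** *Let $H$ be a fixed continuous function, let $\epsilon\ge0$, and put $S=S_\epsilon(H-Z)$. Then*
$$\mathbb E\operatorname{diam}S\le dD\Big(2^{-m}+16\epsilon\sum_{k<m}\frac{2^{-k}}{a_k}\Big),\qquad\Pr\big[\operatorname{diam}S>dD2^{-m}\big]\le16d\epsilon\sum_{k<m}\frac1{a_k}.$$

*Proof.* By monotonicity in $\epsilon$, we may assume $\epsilon>0$. First consider one feature. Let $G$ and $\phi:\mathcal K\to[-1,1]$ be continuous, and let $s$ be uniform on $[-a,a]$. We claim that
$$\Pr\big[\exists x,y\in S_\epsilon(G-s\phi):\ \phi(x)-\phi(y)\ge1\big]\le8\epsilon/a.\tag{6}$$

The function $\psi(s)=\max(s\phi-G)$ is convex and 1-Lipschitz. Put $\theta=4\epsilon$ and
$$\Delta(s)=\psi(s+\theta)+\psi(s-\theta)-2\psi(s)\ge0.$$
On the event in (6), we have $\psi(s+\theta)\ge\psi(s)-\epsilon+\theta\phi(x)$ and $\psi(s-\theta)\ge\psi(s)-\epsilon-\theta\phi(y)$. Hence $\Delta(s)\ge2\epsilon$. On the other hand,
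$$\int_{-a}^a\Delta(s)\,ds=\int_0^\theta\big[\psi(a+v)-\psi(a+v-\theta)\big]dv-\int_0^\theta\big[\psi(-a+v)-\psi(-a+v-\theta)\big]dv\le2\theta^2.$$
Markov's inequality bounds the probability by $2\theta^2/(2a\cdot2\epsilon)=8\epsilon/a$, which proves (6).

Now let $\ell_j=\max_{x,y\in S}|x_j-y_j|\le D$. Suppose that $\ell_j\in(D2^{-k-1},D2^{-k}]$ for some $k<m$. At two points attaining $\ell_j$, the angles $2^k\pi x_j/D$ differ by an amount in $(\pi/2,\pi]$. The corresponding points of the unit circle are at distance at least $\sqrt2$, so the sines or the cosines differ by at least 1.

Apply (6) to each of these two features, conditioning on all other coefficients. This gives
$$\Pr\big[\ell_j\in(D2^{-k-1},D2^{-k}]\big]\le16\epsilon/a_k.$$
Both claims follow from $\operatorname{diam}S\le\sum_j\ell_j$. ∎

The next lemma is an optimistic form of the be-the-leader step.

**Lemma 2.** *Let $F$ be continuous, $G=F+f_{t-1}$, $x\in S_\alpha(G)$ and $S=S_{\delta_t+\alpha}(G)$. Then*
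$$f_t(x)\le\min(F+f_t)-\min F+3L\operatorname{diam}S.$$
*If $\alpha=0$, the last term can be replaced by $\min\{\delta_t,2L\operatorname{diam}S\}$.*

*Proof.* Let $\bar x$ minimize $G$, taking $\bar x=x$ if $\alpha=0$. Let $y$ minimize $F+f_t=G+h_t$. Then $G(y)\le G(\bar x)+h_t(\bar x)-h_t(y)\le\min G+\delta_t$, so $x,\bar x,y\in S$. Moreover,
$$\min(F+f_t)=G(y)+h_t(y)\ge G(\bar x)+h_t(y)\ge\min F+f_t(\bar x)-\big(h_t(\bar x)-h_t(y)\big).$$
Finally, $h_t(\bar x)-h_t(y)\le\min\{\delta_t,2L\operatorname{diam}S\}$ and $f_t(x)-f_t(\bar x)\le L\operatorname{diam}S$. ∎

Apply Lemma 2 in each round $t\in J$ with $F=\sum_{r=s}^{t-1}f_r-Z$, and call the resulting set $S^{(t)}$. The minima telescope to
$$\min\Big(\sum_{t\in J}f_t-Z\Big)+\max Z\le\sum_{t\in J}f_t(u)+\operatorname{osc}Z.$$
Hence
$$R_J(u)\le\mathbb E\operatorname{osc}Z+3L\sum_{t\in J}\mathbb E\operatorname{diam}S^{(t)}.\tag{7}$$
Since $\sum_{k\ge0}2^{-k/2}<3.42$, we have $\operatorname{osc}Z\le2\sqrt2\,d\sum_ka_k\le10dA$. Lemma 1 gives
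$$\mathbb E\operatorname{diam}S^{(t)}\le dD\big(2^{-m}+55(\delta_t+\alpha)/A\big).$$
Substituting into (7) and using $|J|2^{-m}\le1$ proves the theorem. ∎

### A.2 Proof of Theorem 2

We begin with the meta-regret. The argument follows Wei et al. [2016].

**Lemma 3.** *Run the meta-algorithm on experts with deterministic lifetimes, learning rates $\eta_e\le1/(6B)$, and initial weights $\pi_e$ summing to at most 3. For every initial segment $J$ of the lifetime of $e$,*
$$\sum_{t\in J}\mathbb E\big[f_t(x_t)-f_t(x_{t,e})\big]\le\frac{\ln(3/\pi_e)}{\eta_e}+\eta_e(2Q_J+4B^2).$$

*Proof.* By (4), $|r_{t,e}-\hat r_{t,e}|\le\delta_t+B/t\le3B$. We use three facts:

- $\exp(v-v^2)\le1+v$ for $|v|\le1/2$;
- $\exp(v)(1-v)\le1$ for all $v$;
- $\sum_e\eta_ew_e\exp(\eta_e\hat r_{t,e})\,r_{t,e}=0$, by the definitions of $p_e$ and $r_{t,e}$.

They show that the total active weight after (5) is at most
$$\sum_ew_e\exp(\eta_e\hat r_{t,e})\big(1+\eta_er_{t,e}-\eta_e\hat r_{t,e}\big)=\sum_ew_e\exp(\eta_e\hat r_{t,e})(1-\eta_e\hat r_{t,e})\le\sum_ew_e.$$
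So no weight ever exceeds 3. Taking the logarithm of $w_e$ at the end of $J$ gives
$$\sum_{t\in J}r_{t,e}\le\frac{\ln(3/\pi_e)}{\eta_e}+\eta_e\sum_{t\in J}(\delta_t+B/t)^2.$$
The last sum is at most $2Q_J+4B^2$. Also, $\mathbb Er_{t,e}=\mathbb E[f_t(x_t)-f_t(x_{t,e})]$. ∎

The epochs are deterministic. By (3), $\delta_t+\alpha\le\hat\delta_t\le\min\{3(\delta_t+\alpha),5B\}$. Therefore
$$U_E\le6B\ \text{ for every epoch }E,\qquad U_E\ge B/3\ \text{ for every completed epoch }E.\tag{8}$$
There are thus at most $1+3U_T/B$ epochs, and $1<\lambda_n\le\lambda$ for each of them.

Epoch $n$ creates at most $n$ copies of FTPL-M. The initial weights therefore sum to at most $\sum_n(n^{-2}+n^{-3})<3$, and Lemma 3 applies. During epoch $n$, at most $1+\log_2n$ copies are active, and all greedy experts share one oracle call. This proves the bound on the number of calls.

**Step 1: arbitrary comparators.** A greedy proposal $g=\mathcal O(f_{t-1})$ satisfies, for every $x$,
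$$f_t(g)-f_t(x)=f_{t-1}(g)-f_{t-1}(x)+h_t(g)-h_t(x)\le\alpha+\delta_t.$$
Extend $I$ backwards to the start of its first epoch, and call the result $I'$. Then $U_{I'}\le U_I+6B$. Each term $f_t(x_t)-\min f_t$ is nonnegative. Applying Lemma 3 to the greedy expert created at the start of $I'$, with $Q_{I'}\le2BU_{I'}$, gives
$$R_I(u)\le\sum_{t\in I'}\big(\mathbb Ef_t(x_t)-\min f_t\big)\le6B\lambda+\tfrac23(U_{I'}+B)+U_{I'}\le2U_I+17B\lambda.\tag{9}$$

**Step 2: a fixed comparator.** A *covering interval* is a set of integers $[q2^i,(q+1)2^i-1]$ with $q\ge1$ and $i\ge0$.

**Lemma 4** [Daniely et al., 2015; also Lemma 4 of Xu and Zhang, 2024]. *Every finite interval of positive integers can be partitioned into two consecutive sequences of covering intervals. The lengths at least double at each step of the first sequence, and at least halve at each step of the second.*

Apply Lemma 4 to the indices of the epochs strictly between the first and last epochs that meet $I$. Call a resulting block *long* if it contains at least $\lambda$ epochs. The other blocks lie at the two ends and contain fewer than $2\lambda$ epochs at each end.

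So $I$ consists of the long blocks and two end intervals, each of which meets at most $2\lambda+1$ epochs. By (8) and (9), the end intervals contribute $O(B\lambda)$.

A long block $J$ of $2^i$ epochs is the lifetime of a copy of FTPL-M. This copy has $A=B\sqrt{2^i/d}$ and $\eta=\sqrt{\lambda_n/2^i}/(6B)$, and $U_J\le6B2^i$. Lemma 3 and Theorem 1 give
$$R_J(u)\le\underbrace{11B\sqrt{\lambda2^i}}_{\text{meta-regret}}+\underbrace{1000B\sqrt{d2^i}+3B}_{\text{expert regret}}=O\big(B\sqrt{\kappa2^i}\big).$$
The epochs of $J$ are completed and lie in $I$, so $2^i\le3U_I/B$. Each $i$ occurs at most twice. Summing the geometric series, we get for every fixed $u$
$$R_I(u)=O\big(B\lambda+\sqrt{\kappa BU_I}\big).\tag{10}$$

**Step 3: a moving comparator.** If $U_I=0$ or $P_I=0$, then (9) and (10) suffice. Otherwise fix an integer $n\ge1$. Divide $[0,P_I]$ into $n$ equal bins, and group the rounds by the distance the comparator has travelled so far. This splits $I$ into at most $n$ intervals, on each of which the comparator stays within $P_I/n$ of its first position.

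Apply (10) to these first positions. Lipschitz continuity and the Cauchy–Schwarz inequality give
$$R_I(u)=O\big(nB\lambda+\sqrt{n\kappa BU_I}+L|I|P_I/n\big).$$
If $nB\lambda\le U_I$, then $nB\lambda\le\sqrt{n\kappa BU_I}$. If not, then $U_I\le\sqrt{n\kappa BU_I}$, and we use (9) instead. In both cases,
$$R_I(u)=O\big(B\lambda+\sqrt{n\kappa BU_I}+L|I|P_I/n\big).$$
Choose $n=\lceil(L|I|P_I)^{2/3}(\kappa BU_I)^{-1/3}\rceil$ and take the minimum with (9). ∎

### A.3 Proof of Theorem 3

We omit the clock and change the pool. For each covering interval $J\subseteq[T]$ of rounds and each $i\in\{0,\dots,m+2\}$, run FTPL-M on $J$ with all amplitudes equal to $A_i=B2^{i/2}$. Give it learning rate $1/(6A_i)$ and initial weight $1/(2T(m+3))$. There are at most $2T$ such intervals, so Lemma 3 applies. In each round, $O(m^2)$ experts are active.

Fix $J$ and take the least $i$ with $Q_J\le A_i^2$. It exists because $Q_J\le4B^2T$, and it satisfies $A_i\le B+\sqrt{2Q_J}$. The second bound of Lemma 1 gives
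$$\mathbb E\min\{\delta_t,2L\operatorname{diam}S^{(t)}\}\le2B2^{-m}+16dm\,\delta_t^2/A_i.$$
Also $\operatorname{osc}Z\le3dmA_i$. Telescoping as in (7), with the case $\alpha=0$ of Lemma 2, bounds the expert regret by $19dmA_i+2B$. Lemma 3 bounds the meta-regret by $O(mA_i)$. Thus
$$R_J(u)=O\big(dm(B+\sqrt{Q_J})\big).$$
Lemma 4 partitions $I$ into $O(m)$ covering intervals, and the Cauchy–Schwarz inequality completes the proof. ∎

### A.4 Proof of Theorem 4

By rescaling, assume $D=1$ and $L=1/d$, so that $B=1$ and $1\le V\le T$. Measure distances by $\rho(x,y)=\|x-y\|_1/d$. The losses must then be 1-Lipschitz, the diameter is at most 1, and the path budget is $\Pi=LP$. We construct random instances that always meet the budgets. Averaging then gives a fixed hard instance.

Let $d_1=\lfloor d/2\rfloor\ge d/3$. By Hoeffding's inequality, a Hamming ball of radius $d_1/4$ contains at most a fraction $e^{-d_1/8}$ of $\{0,1\}^{d_1}$. Greedy packing therefore gives a code $\mathcal C\subseteq\{0,1\}^{d_1}$ with
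$$M=|\mathcal C|\ge e^{d/24}$$
and pairwise Hamming distances at least $d_1/4$. Two points whose first $d_1$ coordinates are different codewords have $\rho$-distance at least $1/12$.

The first lemma is the standard random-sign construction.

**Lemma 5.** *For $d\ge2$, every learner on $\mathcal K=\mathcal C\times\{0\}$ has worst-case regret $\Omega(\min\{V,\sqrt{dV(1+\Pi)}\})$.*

*Proof.* Let $s=\min\{\lfloor V\rfloor,1+\lfloor\Pi\rfloor\}$, $n=\lfloor V/s\rfloor$ and $k=\min\{n,\lfloor\log_2M\rfloor\}$. Fix a surjection $\chi:\mathcal C\to\{\pm1\}^k$.

Play $s$ phases, each consisting of $k$ groups of $\lfloor n/k\rfloor$ rounds. In group $j$, let $f_t(c)=\xi_t\chi_j(c)/24$, where the $\xi_t$ are independent uniform signs. All later losses are zero. These losses are 1-Lipschitz and have variation at most $V$.

The learner's expected loss is zero. The comparator uses the best codeword of each phase, so its path-length is at most $s-1\le\Pi$. By Khintchine's inequality, its expected gain is at least
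$$sk\sqrt{\lfloor n/k\rfloor/2}\,/24\ge s\sqrt{nk}/48.$$
The claim follows from $sn\ge V/2$, $s\ge\frac12\min\{V,1+\Pi\}$ and $\lfloor\log_2M\rfloor=\Omega(d)$. ∎

Since $\min\{V,a+b\}\le\min\{V,a\}+\min\{V,b\}$, it remains to prove the bound $\Omega(\min\{V,(dTV\Pi)^{1/3}\})$. We may assume $0<\Pi\le V$, because this minimum already equals $V$ at $\Pi=V$.

**Parameters.** We use $s$ independent phases, each of $n$ blocks, each of $k$ rounds, where now
$$s=\max\{1,\lfloor\Pi/2\rfloor\},\qquad n=\lfloor V/s\rfloor,\qquad k=\lfloor T/(ns)\rfloor.$$
All later losses are zero. Put
$$p=\frac{\min\{\Pi,1\}}n,\qquad\gamma=\min\Big\{\frac12,\Big(\frac{dkp}{200}\Big)^{1/3}\Big\},\qquad b=\frac\gamma k.$$
Since $s\le V$ and $s\min\{\Pi,1\}\ge\Pi/4$, we have
$$V/2\le ns\le V,\qquad k\ge\frac T{2V},\qquad p\ge\frac\Pi{4V}.\tag{11}$$
Let $\mathcal K=\{(c,jp\mathbf 1):c\in\mathcal C,\ j\in[n]\}$, where $\mathbf 1$ is the all-ones vector in $\mathbb R^{d-d_1}$. We abbreviate its points to $(c,j)$, and call the points with a given $c$ a *cell*. Define
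$$\varphi_i(j)=\max\{b-|i-j|p,\,0\},\qquad\mathcal W_j=\{i\in[n]:\varphi_i(j)>0\}.$$
Then $|\mathcal W_j|\le1+2b/p$.

**One phase.** One uniformly random cell is *planted*, and the others are *decoys*. Independently, each cell $c$ receives a set $\mathcal A_c\subseteq[n]$ and signs $\xi_{c,1},\dots,\xi_{c,n}\in\{\pm1\}$ as follows.

- The planted cell has $\mathcal A_c=[n]$ and independent uniform signs.
- A decoy draws a uniform *type* $j\in[n]$ and has $\mathcal A_c=\mathcal W_j$. Given its type, its signs are independent with $\mathbb E\xi_{c,i}=\gamma\mathbb 1[i\in\mathcal A_c]$.

Each block $i$ also has an independent uniform time $\nu_i\in[k]$. In round $r$ of block $i$, the loss is $f_t=g_t/36$, where
$$g_t(c,j)=\mathbb 1[r=\nu_i]\,\xi_{c,i}-\mathbb 1[r\le\nu_i]\,\mathbb 1[i\in\mathcal A_c]\,\varphi_i(j).$$
During block $i$, the comparator plays $(c,i)$ in the planted cell.

**The budgets hold.** We have $|f_t|\le1/24$, which gives the Lipschitz condition between cells. Within a cell, $\rho((c,j),(c,j'))\ge|j-j'|p/2$, while $f_t$ changes by at most $|j-j'|p/36$.

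The loss changes at most three times per block, and once more after the last block. So $V_T\le(3ns+1)/12\le V$. If $s=1$, the comparator travels at most $np\le\Pi$. Otherwise it travels at most $2s\le\Pi$.

Say that the learner *touches* a cell in a phase if, during that phase, it plays a point of the cell or receives one as an answer.

**Lemma 6.** *In each phase, the planted cell is touched with probability at most $1/4$.*

*Proof.* We compare the phase in which $c$ is planted with a phase in which every cell is a decoy. Condition on the learner's random bits, the earlier phases, the times $\nu_i$, and the sets and signs of all cells other than $c$. These data have the same law in both experiments.

Consider the *reference run*, in which the queries of this phase are answered by minimizing over the points outside cell $c$. It is determined by the conditioning, and the actual run agrees with it until $c$ is first touched. Let $E_j$ be the event that the reference run plays in cell $c$ during the phase, or that $(c,j)$ beats one of its answers in the phase, with ties resolved by the fixed order. Then $c$ is touched exactly when some $E_j$ occurs.

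Given the conditioning, $E_j$ depends only on the losses at the single point $(c,j)$. Since $\varphi_i(j)=0$ for $i\notin\mathcal W_j$, these losses are the same function of the signs $\xi_c$ whether $c$ is planted or is a decoy of type $j$. Let $\mu$ and $\mu_j$ be the laws of the signs in these two cases. Then
$$\mathbb E_{\mu_j}\Big(\frac{d\mu}{d\mu_j}\Big)^2=(1-\gamma^2)^{-|\mathcal W_j|}\le\exp\Big(2\gamma^2+\frac{4\gamma^3}{kp}\Big)\le\Gamma:=2e^{d/50}.$$
Let $q_j$ be the conditional probability of touching $c$ when it is a decoy of type $j$. The Cauchy–Schwarz inequality gives $\mu(E_j)\le\sqrt{\Gamma\mu_j(E_j)}\le\sqrt{\Gamma q_j}$. The conditional probability of touching the planted cell $c$ is therefore at most
$$\sum_j\sqrt{\Gamma q_j}\le n\Big(\Gamma\cdot\frac1n\sum_jq_j\Big)^{1/2}.$$

Here $\frac1n\sum_jq_j$ is the conditional probability of touching $c$ in the all-decoy phase. In that phase, at most $N+T\le2N$ cells are touched. Average over the conditioning and over $c$. By Jensen's inequality, the probability in the lemma is at most
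$$n\sqrt{2N\Gamma/M}\le2N^{3/2}e^{-d/100}\le2N^{-3}\le\frac14.\qquad∎$$

**The regret.** Consider round $r$ of block $i$. If $\nu_i<r$, the loss is identically zero. Otherwise, condition on the event $\nu_i\ge r$, the learner's random bits, all earlier blocks, the planted cell, and all sets $\mathcal A_c$. This determines $x_t$. The signs of block $i$ keep their stated means, and $\nu_i=r$ has probability at least $1/k$.

The conditional mean of $g_t$ at any point of a decoy $c$ is thus at least $\mathbb 1[i\in\mathcal A_c](\gamma/k-b)=0$. In the planted cell it is at least $-b$. By Lemma 6, the learner's expected total of $g_t$ in a phase is at least $-bnk/4=-\gamma n/4$. The comparator's is $-bn(k+1)/2\le-\gamma n/2$. Summing over the phases and using (11), the expected regret is at least
$$\frac{\gamma ns}{144}\ge\frac{\gamma V}{288}=\Omega\big(\min\{V,(dTV\Pi)^{1/3}\}\big).$$
Undoing the rescaling proves the theorem. ∎

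### A.5 Proof of Theorem 5

The lower bound is Lemma 5 after rescaling. For the upper bound, we minimize exactly, so $\alpha=0$ and $U_T\le3V$. The greedy rule has regret at most $U_T$, so it remains to attain the second term of the minimum.

Take $a_k=A2^{-k}$. Then $Z$ is always $\Lambda$-Lipschitz in $\ell_1$, with $\Lambda=5mA/D$. We replace the cumulative loss by the work function of Borodin et al. [1992]:
$$W_0=0,\qquad W_t(x)=\min_{y\in\mathcal K}\big\{W_{t-1}(y)+f_t(y)+\Lambda\|x-y\|_1\big\}.$$
Play a minimizer of $W_{t-1}+f_{t-1}-Z$.

Since $Z$ is $\Lambda$-Lipschitz, $\min(W_t-Z)=\min(W_{t-1}+f_t-Z)$. So Lemma 2 with $F=W_{t-1}-Z$ again telescopes. Following the comparator through the recursion shows that $W_T(u_T)\le\sum_tf_t(u_t)+\Lambda P$. The functions $W_t$ do not depend on $Z$, so Lemma 1 applies. With $\operatorname{osc}Z\le\Lambda dD$, we obtain
$$R_T(u)\le\Lambda(dD+P)+\frac{32mBU_T}A+2B\le\frac{5mdA(B+LP)}B+\frac{96mBV}A+2B.$$
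Choosing $A=B\sqrt{V/(d(B+LP))}$ gives the claim. ∎

### A.6 Proof of Theorem 6

Rescale so that $D=L=1$ and $\mathcal K=[-\frac12,\frac12]^d$. Group the coordinates into $d_1=\lfloor d/2\rfloor$ planes. Put
$$n=\lceil4\sqrt T\rceil,\qquad\epsilon=\min\Big\{\frac VT,\frac1{10n}\Big\},\qquad r_i=\tfrac14\cos^{i-1}(\pi/n)\quad(1\le i\le T+1).$$
Since $\cos^T(\pi/n)\ge1-\pi^2/32\ge1/2$, all $r_i$ lie in $[1/8,1/4]$.

Draw $\theta_1,\dots,\theta_{T+1}$ uniformly from $\{0,1\}^{d_1}$ without replacement. Let $X_i$ be the set of points that, in each plane $j$, have radius $r_i$ and angle in $(2\mathbb Z+\theta_{ij})\pi/n$. Any leftover coordinate is zero. These sets have two properties.

- **Nesting.** The convex hull of $X_i$ is a product of regular $n$-gons of inradius $r_i\cos(\pi/n)$. It therefore contains $X_{i'}$ for all $i'>i$.
- **Separation.** Two distinct points of $\bigcup_iX_i$ differ in angle by at least $\pi/n$ in some plane. Their $\ell_1$-distance is thus at least $\frac18\sin(\pi/n)\ge\frac1{4n}>2\epsilon$. For the same reason, a given point is within $\epsilon$ of $X_i$ for at most one value of $\theta_i$.

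With distances in $\ell_1$, define
$$f_t(x)=\min\Big\{\epsilon,\ \operatorname{dist}\Big(x,\bigcup_{i>t}X_i\Big)\Big\}.$$
These losses are nonnegative and 1-Lipschitz, with $V_T\le\epsilon T\le V$. They all vanish on $X_{T+1}$.

Let $H_t=\{x:f_t(x)<\epsilon\}$. For $s<t$, define $f_s^{(t)}$ like $f_s$, but using only $X_{s+1},\dots,X_t$. It depends only on $\theta_1,\dots,\theta_t$, and it equals $f_s$ outside $H_t$.

Consider a query $G=\sum_{s<t}w_sf_s-\langle\sigma,\cdot\rangle$ in round $t$. Let $G^{(t)}$ be the same expression with $f_s^{(t)}$ in place of $f_s$. We claim that $\min G\ge\min G^{(t)}$.

The two functions agree outside $H_t$. A point of $H_t$ has the form $a+v$, with $a\in\bigcup_{i>t}X_i$ and $\|v\|_1<\epsilon$. By nesting, some $a'\in X_t$ has $\langle\sigma,a'\rangle\ge\langle\sigma,a\rangle$. We have $a'+v\in\mathcal K$, and separation gives
$$f_s(a+v)=\|v\|_1=f_s^{(t)}(a'+v)\qquad\text{for all }s<t.$$
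Hence $G(a+v)\ge G^{(t)}(a'+v)$, which proves the claim.

Consequently, whenever the lexicographically first minimizer of $G^{(t)}$ lies outside $H_t$, it is an exact minimizer of $G$. Let the oracle return it in that case, and any exact minimizer otherwise.

Now consider a reference run in which all queries of round $t$ are answered using the functions $f_s^{(t)}$, with lexicographic tie-breaking. Every point that is evaluated, returned or played in round $t$ of this run is determined by $\theta_1,\dots,\theta_t$ and the learner's random bits. By separation, it lies in $H_t$ with probability at most $T/(2^{d_1}-T)$.

There are at most $N+T$ such points in total, and $(N+T)T/(2^{d_1}-T)\le1/2$ by the assumption on $d$. So with probability at least $1/2$, none of them lies in its set $H_t$. On this event the actual run equals the reference run, and the learner pays $\epsilon$ in every round. The expected static regret is therefore at least
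$$\epsilon T/2=\Omega(\min\{V,\sqrt T\}).$$
Averaging over the $\theta_i$ gives a fixed instance, and undoing the rescaling proves the theorem. ∎
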